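# The Price of a Lipschitz Generator in Neural Estimation of the Squared-Error Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to the rate-distortion function can one get when the reproduction distribution must come from a neural generator? The estimator NERD of Lei, Hassani and Saeedi Bidokhti is supported by a consistency theorem that places no bound on the generator. We determine what is lost, under squared error, with the best $L$-Lipschitz generator of an $l$-dimensional standard Gaussian input. For every source of finite total variance $\sigma^2$, and $l$ at least the source dimension, the square root of the resulting rate (in nats) exceeds $\sqrt{R(D)}$ by at most $\sigma/(\sqrt2L)$. The constant is best possible. Over sources in the unit ball of any dimension, with $l$ unrestricted, the worst excess distortion at rate $R\ge2$ is $1/(1+L\sqrt{R/2})$, up to an additive $O(\ln R/R)$. For given $l$ and all $R\ge1$, it is within absolute constant factors of
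$$\min\Big\{1,\ \frac1{L\sqrt R}+\frac{R}{l\ln(2+L\sqrt R)}\Big\}.$$
The lower bounds hold for every architecture. They also apply to every one-shot code that selects one of a list of independent generator samples and sends its index with a fixed prefix code.

## I. Introduction

Learned compressors are now evaluated against learned estimates of the fundamental limit, so it matters how far the estimates themselves lie from that limit. For a source $X\sim P_X$ on $\mathbb R^m$ under squared error, the limit is
$$R(D)=\inf\{I(X;Y):\ \mathbb E\|X-Y\|^2\le D\}.$$
We write $D(R)$ for the corresponding distortion-rate function.

Lei, Hassani and Saeedi Bidokhti [1] estimate $R(D)$ by training a network $G$ so that $G(Z)$, with $Z$ Gaussian, is a good reproduction distribution. They call the estimator NERD. The same network supplies the random codebook of a one-shot code based on reverse channel coding, NERD-RCC. Any limitation of the generator therefore affects both the estimate and the code, however much data and computation are available. This paper determines the size of that effect.

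### A. Consistency Does Not Control the Generator

The consistency theorem of [1], stated for Lipschitz distortion measures, allows any latent dimension and an arbitrarily complex network. A given architecture with bounded weights, however, has a fixed latent dimension $l$ and a bounded Lipschitz constant $L$. Such a generator cannot produce two separated codewords without also spending probability on the region between them. The encoder can pass over the unwanted samples, but doing so costs rate.

A good reproduction distribution can have arbitrarily large entropy even when the rate is small. One might therefore expect this cost to grow with the number of codewords or with the source dimension. We show that, given enough latent coordinates, it is controlled by the single number $L\sqrt R/\sigma$. With a fixed number of latent coordinates, the worst-case error instead decays only logarithmically in $L$.

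### B. Related Work

Harrison and Kontoyiannis [3] prove consistency of plug-in estimators of $R(D)$. Later estimators use variational autoencoders [4], particles [5] and energy-based models [6]. The closest quantitative result is [5, Prop. 4.3]. It bounds the error of a $K$-point reproduction distribution for a sub-Gaussian source by $K^{-1/2}$ times a dimension-dependent factor, and it does not treat generators. Huang et al. [7] measure the rate-distortion curves of trained generators empirically.

A second line of work studies Lipschitz images of a Gaussian as generative models. Tanielian et al. [8] and Salmona et al. [9] use Gaussian isoperimetry to show that they place mass between separated modes; see also [10]. For $K$ modes and latent dimension at least $K$, Issenhuth et al. [11] bound this mass, under geometric assumptions, between the orders $\sqrt{\ln K}/L$ and $\sqrt{K\ln K}/L$. These results concern a prescribed target. In rate-distortion theory the generator may choose another target, for instance by shrinking or dropping codewords. We know of no earlier matching bounds for that problem.

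Our proofs borrow several ideas:

- The isoperimetric shell argument follows [8], [9], and the overlap inequality (8) is of the type introduced by Blichfeldt [12].
- The construction combines Brenier's map [13] with the expansion property of the identity plus a monotone map, as in Minty [14] and McCann [15].
- Bounding a correlation by a mutual information follows Russo and Zou [16].
- For small $l$ we use soft covering [17] and random projection [18].

### C. Contributions

All results are for squared error and a standard Gaussian latent vector.

- We bound the optimal value of NERD from both sides for every source of finite variance. The upper bound requires $l\ge m$ and has the best possible constant.
- For sources in the unit ball and unrestricted $l$, we find the worst-case excess distortion up to an additive $O(\ln R/R)$.
- For the same sources, we find its order for all $R\ge1$, $L$ and $l$. We also find its exact asymptotics as $L\to\infty$ with $R$ and $l$ fixed.
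- We transfer these bounds to the one-shot codes of [1].

### D. Notation

Rates are in nats unless stated otherwise. We write $\mu=\mathbb EX$ and $\sigma^2=\mathbb E\|X-\mu\|^2$. The standard Gaussian measure on $\mathbb R^l$ is $\gamma$, and $\bar\Phi$ is the upper tail of $\mathcal N(0,1)$. The class of $L$-Lipschitz maps $\mathbb R^l\to\mathbb R^m$, in Euclidean norms, is $\mathcal G_{L,l}$. The pushforward of $\gamma$ by $G$ is $G_*\gamma$. The letters $c,C$ denote positive absolute constants.

## II. Problem Formulation

For a reproduction distribution $Q$, the rate function [2] is
$$R(Q,D)=\inf\{\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q):\ \mathbb E\|X-Y\|^2\le D\}.$$
NERD minimizes the dual form of $R(G_*\gamma,D)$ over generators $G$.

We work in the latent space. A channel with density $w(x,y)$ relative to $G_*\gamma$ lifts to the channel with density $w(x,G(z))$ relative to $\gamma$, and the divergence is unchanged. Conversely, applying $G$ cannot increase a divergence. The following definition therefore describes NERD with exact expectations and exact optimization.

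**Definition 1.** An *$(L,l)$-scheme* consists of $G\in\mathcal G_{L,l}$ and a channel $P_{Z|X}$. Its rate is $\mathbb E\,\mathrm{KL}(P_{Z|X}\|\gamma)$ and its distortion is $\mathbb E\|X-G(Z)\|^2$. Let $R_{L,l}(D)$ be the infimum of the rate at distortion at most $D$. Let $D_{L,l}(R)$ be the infimum of the distortion at rate at most $R$. The worst-case errors are
$$\mathcal E(R,L,l)=\sup\big[D_{L,l}(R)-D(R)\big],\qquad \mathcal E(R,L)=\sup\big[\inf_lD_{L,l}(R)-D(R)\big].$$
Both suprema run over all $m$ and all sources in the unit ball of $\mathbb R^m$.

The rate of a scheme is at least $I(X;G(Z))$, and the constant generator $\mu$ has distortion $\sigma^2$. Hence $0\le\mathcal E(R,L)\le\mathcal E(R,L,l)\le1$.

Call $Y$ *centroidal* if it has finitely many values and $Y=\mathbb E[X|Y]$. The function $D(R)$ is an infimum over centroidal $Y$. Indeed, quantize any reproduction by refining finite partitions that generate the Borel sets, and take conditional means of $X$. The mutual information does not increase, and by martingale convergence the limiting distortion is at most the original one.

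We use five standard facts.

- **(F1)** (Donsker–Varadhan) If $f$ is bounded above, then $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^f$.
- **(F2)** (Talagrand [19]) $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, $\|\mathbb E_\nu G-\mathbb E_\gamma G\|^2\le2L^2\,\mathrm{KL}(\nu\|\gamma)$ for $L$-Lipschitz $G$.
- **(F3)** (Gaussian isoperimetry [20]) If the $\delta$-neighborhood of a Borel set $A$ has measure at most $\bar\Phi(t)$, then $\gamma(A)\le\bar\Phi(t+\delta)$.
- **(F4)** (Brenier [13]) Every finitely supported law on $\mathbb R^l$ equals $T_*\gamma$ for a map $T$ with $\langle z-z',Tz-Tz'\rangle\ge0$ for all $z,z'$ in a set of full measure.
- **(F5)** (Kirszbraun [21]) An $L$-Lipschitz map from a subset of $\mathbb R^l$ to $\mathbb R^m$ extends to a member of $\mathcal G_{L,l}$.

## III. Approximation Error of Neural Estimation

The first theorem applies to each source separately. Theorems 1–3 are proved in the Appendix.

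**Theorem 1 (Every source).** *Suppose $\sigma^2<\infty$ and $l\ge m$. For all $L,D>0$,*
$$\max\Big\{\sqrt{R(D)},\ \frac{\sigma-\sqrt D}{\sqrt2\,L}\Big\}\ \le\ \sqrt{R_{L,l}(D)}\ \le\ \sqrt{R(D)}+\frac{\sigma}{\sqrt2\,L}.\tag{1}$$
*The lower bound holds for every $l$. The factor $1/\sqrt2$ in the upper bound cannot be replaced by a smaller absolute constant, however large $l$ is.*

Thus, for $l\ge m$ and $D\le\sigma^2/4$, every source has a critical Lipschitz constant of order $\sigma/\sqrt{R(D)}$. Far above it, the relative error of NERD is small. Far below it, the value of NERD is of order $\sigma^2/L^2$, whatever the true rate is.

As an illustration, [1] reports $\sigma^2\approx55$ for MNIST. Where the true rate is 10 bits, (1) shows that $L=50$ and $l\ge m$ cost less than one bit.

Theorem 1 also applies to empirical distributions. This gives consistency for squared error with a Lipschitz constant that grows arbitrarily slowly.

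**Corollary 1.** *Let $\sigma^2<\infty$, $l\ge m$, $D>0$ and $L_n\to\infty$. Then $R_{L_n,l}(D)$, evaluated on the empirical distribution of $n$ i.i.d. samples, converges almost surely to $R(D)$.*

*Proof.* The empirical variance converges almost surely. Under squared error, the rate-distortion function of the empirical distribution converges almost surely to $R(D)$ [3, Cor. 2]. Now apply (1). ∎

### A. The Worst Source

**Theorem 2 (Unrestricted latent dimension).** *If $0<\sigma^2<\infty$ and $l\ge m$, then for all $R,L>0$,*
$$D_{L,l}(R)-D(R)\le\frac{\sigma^2-D(R)}{1+LR\big/\big(\sigma\sqrt{2(R+\ln4)}\big)}.\tag{2}$$
*For all $R\ge2$ and $L>0$,*
$$\frac1{1+L\sqrt{R/2}}-\frac{C\ln R}{R}\ \le\ \mathcal E(R,L)\ \le\ \frac{1+(\ln2)/R}{1+L\sqrt{R/2}}.\tag{3}$$
*The lower bound is witnessed by the uniform distribution on $\lfloor e^R\rfloor$ orthonormal vectors.*

The ratio of the two sides of (3) tends to one when $R\to\infty$ and $L=o(\sqrt R/\ln R)$. This range includes the whole transition at $L\asymp R^{-1/2}$.

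### B. The Role of the Latent Dimension

Generators usually have fewer inputs than outputs. The next theorem covers this case, and also all large values of $L$.

**Theorem 3 (Every latent dimension).** *Let $R\ge1$, $L>0$ and $l\ge1$. Put $\Lambda=L\sqrt R$ and*
$$\Delta=\min\Big\{1,\ \frac1\Lambda+\frac{R}{l\ln(2+\Lambda)}\Big\}.$$
*Then $c\Delta\le\mathcal E(R,L,l)\le C\Delta$. Moreover, for fixed $R$ and $l$,*
$$\mathcal E(R,L,l)=(1+o(1))\,\frac{R}{l\ln L}\qquad(L\to\infty).\tag{4}$$

Up to absolute constants, a small error $\varepsilon$ is therefore attainable for all sources in the unit ball exactly when
$$L\sqrt R\gtrsim1/\varepsilon\qquad\text{and}\qquad l\ln(2+L\sqrt R)\gtrsim R/\varepsilon.$$
Of order $R/\varepsilon$ latent coordinates suffice in any source dimension. With fewer, $L\sqrt R$ must be exponential in $R/(\varepsilon l)$.

**Remark 1.** Restricting $\mathcal G_{L,l}$ to ReLU networks does not change $D_{L,l}$. Given $G$, mollify it, multiply it by $1-\varepsilon$, and interpolate on a fine regular triangulation of a large cube. Precompose with the projection onto the cube. The resulting maps are $L$-Lipschitz and piecewise affine with finitely many pieces, so they are ReLU networks [22]. They approximate $G$ locally uniformly. Keeping $P_{Z|X}$ preserves the rate. Since $\mathbb E\|Z\|^2<\infty$ by (F2), the distortions converge by dominated convergence.

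## IV. From Test Channels to Lipschitz Generators

We now construct the generators behind the upper bounds. We divide the latent space into one cell for each codeword and translate the cells away from each other. The generator is constant on each translated cell and interpolates in the gaps.

**Lemma 1.** *Let $V\in\mathbb R^l$ have finitely many values and be jointly distributed with $X$. Let $f$ be an $L$-Lipschitz map from these values to $\mathbb R^m$. There are $G\in\mathcal G_{L,l}$ and a kernel producing $N\sim\gamma$ from $V$ such that $Z=N+V$ satisfies $G(Z)=f(V)$. The rate of this scheme is*
$$I(X;V)+\mathbb E\langle N,V\rangle+\tfrac12\mathbb E\|V\|^2.\tag{5}$$

*Proof.* Let $V$ take the distinct values $v_j$ with probabilities $q_j>0$. Take $T$ from (F4), restricted to its full-measure set, and put $A_j=T^{-1}(v_j)$. Given $V=v_j$, draw $N$ from $\gamma(\cdot\,|A_j)$. Since $\gamma(A_j)=q_j$, we have $N\sim\gamma$.

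For $z\in A_i$ and $z'\in A_j$, monotonicity gives
$$\langle(z+v_i)-(z'+v_j),\,v_i-v_j\rangle\ge\|v_i-v_j\|^2.$$
By Cauchy–Schwarz, the sets $A_i+v_i$ and $A_j+v_j$ are at distance at least $\|v_i-v_j\|$. The map equal to $f(v_j)$ on $A_j+v_j$ is thus $L$-Lipschitz, and (F5) extends it to $G$.

At $z+v_j$ with $z\in A_j$, the density of $P_{Z|X=x}$ relative to $\gamma$ is
$$\frac{\mathbb P(V=v_j|X=x)}{q_j}\exp\big(\langle z,v_j\rangle+\tfrac12\|v_j\|^2\big).$$
Its expected logarithm is (5). ∎

The next proposition adds two further choices. Codewords may be shrunk by a factor $\alpha$, and they may be sent only with probability $p$.

**Proposition 1.** *Let $Y$ be centroidal, with $I(X;Y)\le I$ and distortion $D$. Let $A:\mathbb R^m\to\mathbb R^l$ be linear with $\mathbb E\|A(X-\mu)\|^2\le s^2$. Suppose that $A$ decreases no distance within the set consisting of $\mu$ and the values of $Y$. For all $\alpha,p\in(0,1]$ there is an $(L,l)$-scheme with*
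$$\text{distortion}=\sigma^2-p(2\alpha-\alpha^2)(\sigma^2-D),\tag{6}$$
$$\text{rate}\le p\Big[I+\frac{\alpha s}{L}\sqrt{2\big(I+\ln\tfrac1p\big)}+\frac{\alpha^2s^2}{2L^2}\Big].\tag{7}$$

**Remark 2.** A direct bound on the middle term of (5) would involve the entropy of $Y$. The centroid property lets us replace $Y$ by $X$ in that term, so that only the mutual information appears. This is why the number of codewords drops out.

*Proof.* Translate so that $\mu=0$. Let $S$ be Bernoulli($p$), independent of $(X,Y)$, and put $V=\alpha SAY/L$. The map $f(\alpha Ay/L)=\alpha y$ is well defined and $L$-Lipschitz on the values of $V$. Apply Lemma 1, drawing $N$ conditionally independently of $(X,Y,S)$ given $V$.

The reproduction is $\alpha SY$. Since $\mathbb E\langle X,Y\rangle=\mathbb E\|Y\|^2=\sigma^2-D$, we obtain (6).

In (5), the first term is at most $I(X;S,SY)\le pI$. The last is at most $p\alpha^2s^2/(2L^2)$ by Jensen's inequality. For the middle term, note that $\mathbb E[X|Y,S,N]=Y$. With $M(x)=\mathbb E[N|X=x,S=1]$, this gives
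$$\mathbb E\langle N,V\rangle=\frac\alpha L\,\mathbb E\big[S\langle N,AX\rangle\big]=\frac{p\alpha}L\,\mathbb E\langle M(X),AX\rangle\le\frac{p\alpha s}L\big(\mathbb E\|M(X)\|^2\big)^{1/2}.$$
Use (F2), then data processing through $P_{N|V}$, and then $P_V\ge pP_{V|S=1}$:
$$\tfrac12\mathbb E\|M(X)\|^2\le\mathbb E\,\mathrm{KL}(P_{N|X,S=1}\|\gamma)\le\mathbb E\,\mathrm{KL}(P_{V|X,S=1}\|P_V)\le I+\ln\tfrac1p.$$
This proves (7). ∎

## V. Consequences for One-Shot Lossy Source Codes

In a *selection code*, the two terminals share i.i.d. samples $Z_1,Z_2,\dots$ from $\gamma$, independent of $X$. The encoder chooses an index $J$ by any rule, possibly randomized. It sends $J$ using a prefix code that does not depend on the samples, and the decoder outputs $G(Z_J)$. Both versions of NERD-RCC in [1] have this form, for any number of candidates.

**Proposition 2.** *Let $R>0$ and $\rho=R/\ln2$, and consider selection codes with $G\in\mathcal G_{L,l}$.*

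1. *Expected length at most $\rho$ bits forces distortion at least $D_{L,l}(R)$.*
2. *Every distortion above $D_{L,l}(R)$ is achievable with expected length at most $\rho+\log_2(\rho+1)+5$ bits.*

**Remark 3.** By the first part, the lower bounds of Theorems 1–3 cannot be overcome by a better selection rule or a longer candidate list. Both parts are standard channel-simulation arguments.

*Proof.* Given $X=x$ and $J=j$, the law of $Z_j$ has density at most $1/\mathbb P(J=j|X=x)$ relative to $\gamma$. By convexity, $\mathbb E\,\mathrm{KL}(P_{Z_J|X}\|\gamma)\le H(J|X)\le H(J)\le R$. So $(G,P_{Z_J|X})$ is a scheme of rate at most $R$.

For the second part, apply the Poisson functional representation with target $P_{Z|X}$ and proposal $\gamma$. It reproduces the target exactly, and its index satisfies $\mathbb E\log_2J\le\rho+e^{-1}\log_2e+1$ [23, proof of Thm. 1]. The Zipf code of [23] then has the stated length. ∎

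## VI. Discussion and Open Problems

### A. Constants

Theorem 2 and (4) give exact leading constants in two regimes. Elsewhere Theorem 3 gives only the order, and its constants are not optimized. We have not determined the limit of $\mathcal E(R,L,l)$ as $R\to\infty$ with $L\sqrt R$ and $l/R$ fixed.

### B. Size, Training and the Latent Distribution

Our upper bounds show that good generators exist. They do not bound the number of neurons, the training time or the Monte Carlo error. The lower bounds do not depend on these resources, but they do use the Gaussian latent distribution. A learned latent distribution, or a rejection step shared by the two terminals, falls outside their scope.

## VII. Conclusion

Under squared error, the worst-case approximation error of NERD over sources in the unit ball, at rates $R\ge1$, is determined up to constants by $L\sqrt R$ and $R/l$. With enough latent coordinates, the Lipschitz constraint adds at most $\sigma/(\sqrt2L)$ to the square root of the rate, and sources on orthonormal vectors show that this constant is optimal. With a fixed latent dimension, the worst-case error is asymptotic to $R/(l\ln L)$.

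## Appendix: Proofs

The *simplex source* is uniform on the standard basis $e_1,\dots,e_K$ of $\mathbb R^K$. Put $\lambda=\ln K$ and $\phi_i(y)=(1-\|y-e_i\|^2)_+$. For $y\ne0$ we have $1-\|y-e_i\|^2=2y_i-\|y\|^2\le y_i^2/\|y\|^2$. Also $\phi_i(0)=0$. Hence
$$\sum_i\phi_i(y)\le1\quad\text{for all }y.\tag{8}$$
Outputting $X$ with probability $r/\lambda$, and $0$ otherwise, shows that
$$1-D(r)\ge r/\lambda\qquad(0\le r\le\lambda).\tag{9}$$

### A. Proof of Theorem 1

For a scheme of rate $R$ and distortion at most $D$, put $g(X)=\mathbb E[G(Z)|X]$. Jensen's inequality and (F2) give
$$\sigma\le\|X-\mathbb E_\gamma G\|_{L^2}\le\|X-g(X)\|_{L^2}+\|g(X)-\mathbb E_\gamma G\|_{L^2}\le\sqrt D+L\sqrt{2R}.$$
Together with $R\ge R(D)$, this is the lower bound.

The function $R(\cdot)$ is finite and convex on $(0,\infty)$, hence continuous there. So for each $I>R(D)$ there is a centroidal $Y$ with information at most $I$ and distortion at most $D$. Apply Proposition 1 with $\alpha=p=1$ and $A$ an isometric embedding. The rate is at most $(\sqrt I+\sigma/(\sqrt2L))^2$. Let $I\downarrow R(D)$.

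Finally, suppose that the upper bound held for $\inf_lR_{L,l}$ with a constant $\kappa\in(0,1/\sqrt2)$. Write $\Lambda=L\sqrt R$ and assume $\Lambda>\kappa$. For sources in the unit ball and $0<R_0<R(1-\kappa/\Lambda)^2$, we would have
$$\inf_lD_{L,l}(R)\le D(R_0)\le D(R)+1-R_0/R,$$
where the last step uses convexity. Thus $\mathcal E(R,L)\le2\kappa/\Lambda$. Letting $R\to\infty$ with $\Lambda$ fixed, (3) gives $\sqrt2/(\Lambda+\sqrt2)\le2\kappa/\Lambda$. This is false for large $\Lambda$. The proof of (3) below does not use the present claim. ∎

### B. Proof of Theorem 2

**Upper bound.** Take a centroidal $Y$ with information at most $R$ and distortion $D$. Apply Proposition 1 with $A$ an isometric embedding and
$$\theta=\frac{\sigma\sqrt{2(R+\ln4)}}{2LR},\qquad\alpha=\frac1{1+\theta},\qquad p=\frac1{(1+\alpha\theta)^2}\ge\frac14.$$
By (7), the rate is at most $pR(1+2\alpha\theta+\alpha^2\theta^2)=R$. A direct calculation gives $p(2\alpha-\alpha^2)=1/(1+2\theta)$. Letting $D\downarrow D(R)$ in (6) proves (2). The upper bound in (3) follows from $\sigma\le1$ and $\sqrt{1+(\ln4)/R}\le1+(\ln2)/R$.

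**Lower bound.** By increasing $C$, we may assume that $R$ exceeds a large absolute constant. Take the simplex source with $K=\lfloor e^R\rfloor$, so that $D(R)=0$. Fix a scheme of rate at most $R$ and distortion $D$, in any latent dimension. Put
$$r_0=\sqrt{1-1/R},\qquad t=\sqrt{2(R-3\ln R)},\qquad\beta=\frac{t^2}2+\frac tL.$$

Let $a_i=\gamma(\|G-e_i\|\le r_0)$. By (8), $\sum_ia_i\le R$. Call $i$ *good* if $a_i\le R^2/K$. At most a fraction $1/R$ of the indices are not good. The estimate
$$\bar\Phi(t)\ge\frac{t}{1+t^2}\frac{e^{-t^2/2}}{\sqrt{2\pi}}\tag{10}$$
shows that $R^2/K\le\bar\Phi(t)$ for large $R$.

Fix a good $i$ and let $h_i=(r_0-\|G-e_i\|)_+\in[0,1]$. For $0<s\le1$, the $(s/L)$-neighborhood of $\{h_i\ge s\}$ lies in $\{\|G-e_i\|\le r_0\}$. By (F3),
$$\gamma(h_i\ge s)\le\bar\Phi(t+s/L)\le e^{-(t+s/L)^2/2}\le e^{-\beta(2s-s^2)}.$$
The last step uses the identity
$$(t+s/L)^2-2\beta(2s-s^2)=\big(t(1-s)-s/L\big)^2.$$
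Thus $U_i=\beta(2h_i-h_i^2)$ lies in $[0,\beta]$ and satisfies $\gamma(U_i\ge u)\le e^{-u}$. Integrating gives $\mathbb E_\gamma e^{U_i}\le1+\beta$. By (F1),
$$\mathbb E[U_i(Z)|X=e_i]\le\mathrm{KL}(P_{Z|X=e_i}\|\gamma)+\ln(1+\beta).$$

Pointwise, $1-\|G-e_i\|^2\le1-(r_0-h_i)^2\le1/R+U_i/\beta$. Average over $i$, bounding $1-\|G-e_i\|^2$ by $1$ when $i$ is not good:
$$1-D\le\frac2R+\frac R\beta+\frac{\ln(1+\beta)}\beta.$$
Since $\beta\ge(1-3\ln R/R)(R+\sqrt{2R}/L)\ge R/2$, the right side is at most $R/(R+\sqrt{2R}/L)+C\ln R/R$. This is the lower bound in (3). ∎

### C. Proof of Theorem 3: Lower Bounds

We first prove
$$\mathcal E(R,L)\ge c\min\{1,1/\Lambda\}.\tag{11}$$
For large $L$, this is smaller than the additive error in (3). We therefore compare the reproduction distribution directly with an improved one.

**Step 1: good schemes often land near the source point.** Put $\tau=1/100$ and $\varepsilon=\tau/4$. Let $\lambda_0\ge1000$ be a large absolute constant. Take a simplex source with $\lambda_0R\le\lambda\le2\lambda_0R$.

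Consider any $Y$ with $I(X;Y)\le R$ and distortion $D$. Define the events
$$E=\{1-\|X-Y\|^2\ge\lambda^{-2}\},\qquad W=\{\|X-Y\|^2\le\tau\}\subseteq E.$$
By (8), $E$ has probability at most $\lambda^2/K$ under $P_X\otimes P_Y$. Applying (F1) to $(\lambda-3\ln\lambda)\mathbf 1_E$ gives
$$(\lambda-3\ln\lambda)\,\mathbb P(E)\le R+1/\lambda.$$
Since $R\ge1$, a large $\lambda_0$ ensures $\mathbb P(E)\le(1+\varepsilon/2)R/\lambda$ and $\lambda^{-2}\le\varepsilon R/(2\lambda)$. Also,
$$1-\|X-Y\|^2\le\lambda^{-2}+(1-\tau)\mathbf 1_E+\tau\mathbf 1_W.$$
Consequently
$$1-D\le(1+\varepsilon)\frac R\lambda,\qquad1-D\le(1-\tau+\varepsilon)\frac R\lambda+\tau\,\mathbb P(W).\tag{12}$$

Now fix a scheme of rate at most $R$ and distortion $D$, and let $Y=G(Z)$ and $Q=G_*\gamma$. If $D-D(R)\ge\varepsilon R/\lambda$, the excess is at least an absolute constant, as required. Otherwise (9) and (12) give
$$\mathbb P(W)\ge\frac R{2\lambda}\ge\frac1{4\lambda_0}.\tag{13}$$

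**Step 2: a supporting line.** Let $-1/\beta$ be a subgradient of $D(\cdot)$ at $R$. Compare it with the secant slopes on $[0,R]$ and $[R,2R]$. By (9) and (12), $(1-\varepsilon)/\lambda\le1/\beta\le(1+\varepsilon)/\lambda$. In particular, $\lambda/2\le\beta\le2\lambda$.

For a probability measure $Q'$, put $\Psi_i(Q')=\int e^{-\beta\|y-e_i\|^2}dQ'(y)$. Then
$$-\frac1K\sum_i\ln\Psi_i(Q')\ge R+\beta D(R).\tag{14}$$
To see this, consider the channel with density $e^{-\beta\|y-e_i\|^2}/\Psi_i(Q')$ relative to $Q'$. The left side equals its average divergence from $Q'$ plus $\beta$ times its distortion. If its mutual information is $I$, this is at least $I+\beta D(I)\ge R+\beta D(R)$.

**Step 3: mass near the vertices is wasted.** Let
$$B_i=\{\|y-e_i\|\le0.1\},\qquad S_i=\{0.1<\|y-e_i\|\le0.2\}.$$
These sets are all disjoint. Put $q_i=Q(B_i)$ and $s_i=Q(S_i)$. Form $Q'$ by moving three quarters of the mass of each $S_i$ to $e_i$ and one quarter to $0$.

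We have $e^{-\beta\tau}\le1/4$. Moving $S_i$ therefore raises $\Psi_i$ by at least $3s_i/4-s_i/4$. For $j\ne i$, the points of $S_j$ have squared distance at least $1+\tau$ from $e_i$. They contributed at most $s_je^{-\beta}/4$ to $\Psi_i$, which the mass moved to $0$ replaces. Hence
$$\Psi_i(Q')\ge\Psi_i(Q)+s_i/2.\tag{15}$$

Call $i$ *light* if $q_i+s_i\le\bar\Phi(\sqrt\lambda)$. By disjointness and (10), the fraction of indices that are not light is at most $e^{-\lambda/3}\le1/(8\lambda_0)$.

The $\delta$-neighborhood of $G^{-1}(B_i)$, with $\delta=0.1/L$, lies in $G^{-1}(B_i\cup S_i)$. Apply (F3) and the inequality $\bar\Phi(t+\delta)\le e^{-t\delta}\bar\Phi(t)$. For light $i$ we obtain
$$q_i\le e^{-2g}(q_i+s_i),\qquad g=\frac{\sqrt\lambda}{20L}.$$
It follows that $(e^g-1)q_i\le s_i/2$.

Set $g_i=g$ for light $i$ and $g_i=0$ otherwise. By (15),
$$\int e^{g_i\mathbf 1_{B_i}(y)-\beta\|y-e_i\|^2}dQ(y)\le\Psi_i(Q)+(e^{g_i}-1)q_i\le\Psi_i(Q').$$
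Apply (F1) to this exponent, with the measures $P_{Y|X=e_i}$ and $Q$, and average over $i$. Using (13) and (14),
$$\frac g{8\lambda_0}-\beta D\le R+\frac1K\sum_i\ln\Psi_i(Q')\le-\beta D(R).$$
Thus $D-D(R)\ge1/(320\lambda_0L\sqrt\lambda)\ge c/\Lambda$. This proves (11).

**Step 4: the latent dimension.** Take a simplex source with $\lambda\ge R$, an $(L,l)$-scheme of rate at most $R$ and distortion $D$, and $\eta\in(0,1)$. By convexity, $\mathrm{KL}(P_Z\|\gamma)\le R$, so (F2) gives $\mathbb E\|Z\|^2\le(\sqrt l+\sqrt{2R})^2$. With probability at least $1-\eta$, the vector $Z$ therefore lies in the ball of radius $(\sqrt l+\sqrt{2R})/\sqrt\eta$.

By the volume bound, this ball has an $\eta/(2L)$-net $\mathcal N$ with
$$|\mathcal N|\le\big(1+4L(\sqrt l+\sqrt{2R})\,\eta^{-3/2}\big)^l.$$
Each $\phi_i$ is $2$-Lipschitz. On the ball, $\phi_i(G(z))\le\eta+\sum_{z'\in\mathcal N}\phi_i(G(z'))$. Averaging over $i$ and using (8) gives $1-D\le2\eta+|\mathcal N|/K$. With (9), we conclude that
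$$\mathcal E(R,L,l)\ge\frac R\lambda-3\eta\quad\text{if}\quad\lambda\ge\ln\frac1\eta+l\ln\Big(1+\frac{4L(\sqrt l+\sqrt{2R})}{\eta^{3/2}}\Big).\tag{16}$$

For fixed $R$ and $l$, take $\eta=(\ln L)^{-2}$. We can then choose $\lambda=l\ln L+O(\ln\ln L)$, which proves the lower bound in (4).

For the general bound, put $\omega=\ln(2+\Lambda)$ and $\xi=\min\{1,R/(l\omega)\}$. Then $\Delta\le\min\{1,1/\Lambda\}+\xi$. By (11), it remains to show that $\mathcal E(R,L,l)\ge c\xi$ when $\xi>1/\Lambda$.

In that case $\Lambda>1$, $\omega>1$ and $l/R<\Lambda$, so $L(\sqrt l+\sqrt{2R})\le3\Lambda^{3/2}$. Take $\eta=\xi/40^2$. The threshold for $\lambda$ in (16) is at most
$$\ln(40^2\Lambda)+l\ln(1+12\cdot40^3\Lambda^3)\le40\,l\omega\le40R/\xi.$$
Choose $K$ with $40R/\xi\le\lambda\le80R/\xi$. Then (16) gives $\mathcal E(R,L,l)\ge\xi/80-3\xi/1600\ge\xi/100$. ∎

### D. Proof of Theorem 3: Upper Bounds

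Let $\|X\|\le1$, and let $Y$ be centroidal with $I(X;Y)\le R$ and distortion $D$. Write $\imath$ for the information density of $(X,Y)$. It suffices to bound $D_{L,l}(R)-D$ uniformly. We use Lemmas 2 and 3, which follow this proof.

We may assume $\ln\Lambda\ge32$, since otherwise $\Delta\ge c$. Put
$$b_0=\frac{l\ln\Lambda}{16}\ge2l,\qquad\delta_0=\frac{2R}{b_0}=\frac{32R}{l\ln\Lambda}.$$
By Lemma 2, $\mathbb P(\imath>b_0)\le\delta_0$. We show that $D_{L,l}(R)-D\le C(\delta_0+1/\Lambda)$. In each case below, the quantity $R'$ of Lemma 3 is at least $R/2\ge1/2$.

*Case 1: $l<\ln\Lambda$.* Use Lemma 2 with $a=b=b_0$ and $\delta=\mathbb P(\imath>b_0)$. Then use Lemma 3 with $K=e^{4b_0}$, so that $K^{2/l}=\sqrt\Lambda$. We get
$$D_{L,l}(R)-D\le\delta_0+7e^{-b_0/2}+10/\sqrt\Lambda\le\delta_0+17\Lambda^{-1/32}.$$
This is at most $C\delta_0$, because $\delta_0\ge32/(\ln\Lambda)^2$.

*Case 2: $l\ge\ln\Lambda$ and $\mathbb P(\imath>2l)\le\delta_0$.* Use Lemma 2 with $a=b=2l$ and $\delta=\mathbb P(\imath>2l)$. Then use Lemma 3 with $K=e^{8l}$. We get
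$$D_{L,l}(R)-D\le\delta_0+7e^{-l}+10e^{16}/\Lambda.$$

*Case 3: $l\ge\ln\Lambda$ and $\mathbb P(\imath>2l)>\delta_0$.* Use Lemma 2 with $a=2l$, $b=b_0$ and $\delta=\delta_0$. The new mutual information is at most
$$R\Big(1-\frac{32}{\ln\Lambda}\Big)+3e^{-l}\le R\Big(1-\frac5{\sqrt\Lambda}\Big)+3e^{-l}.$$
Lemma 3 with $K=e^{4b_0}$ gives $D_{L,l}(R)-D\le\delta_0+7e^{-l}$.

In Cases 2 and 3, $e^{-l}\le l^{-2}\le\delta_0$. Since also $\mathcal E\le1$, we have proved $\mathcal E(R,L,l)\le C\Delta$.

It remains to prove the upper bound in (4). Implied constants now depend only on $R$ and $l$. For large $L$, put
$$K=\big(L/(\ln L)^2\big)^l,\qquad a=4\ln\ln L,\qquad b=\ln K-3a.$$
Apply Lemma 2 with $\delta=\mathbb P(\imath>b)$. The resulting $Y'$ has information at most $R+3(\ln L)^{-2}$ and distortion at most $D+R/(b-1)+(\ln L)^{-4}$.

The values of $Y'$, together with $0$, form a set of at most $K$ points in the unit ball. Label them by distinct points of the grid $\frac2L\{0,\dots,\lceil K^{1/l}\rceil-1\}^l$. The map from labels to values is $L$-Lipschitz, and every label has norm at most $2\sqrt l/(\ln L)^2$. For any distribution on the labels, the last two terms of (5) are therefore $O((\ln L)^{-2})$.

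Before applying Lemma 1, replace $Y'$ by $0$ independently with a suitable probability $O((\ln L)^{-2})$. This brings the total rate down to $R$ and adds $O((\ln L)^{-2})$ to the distortion. Since $b=(1-o(1))\,l\ln L$, (4) follows. ∎

**Lemma 2 (Reducing the number of codewords).** *Let $\|X\|\le1$. Let $Y$ have finitely many values, $I(X;Y)\le R$ and distortion $D$. Put $w(x,y)=P_{Y|X}(y|x)/P_Y(y)$ and $\imath=\ln w(X,Y)$. Let $2\le a\le b$. Then $\mathbb P(\imath>b)\le R/(b-1)$.*

*For every $\delta\in[\mathbb P(\imath>b),\mathbb P(\imath>a)]$, there is a reproduction $Y'$ with at most $e^{b+3a}-1$ values, each equal to $0$ or to a value of $Y$, such that*
$$I(X;Y')\le R-\frac{a\delta}2+3e^{-a/2},\qquad\mathbb E\|X-Y'\|^2\le D+\delta+e^{-a}.$$

*Proof.* Let $p=\mathbb P(\imath>b)$. Since $\imath\ge1-e^{-\imath}$ and $\mathbb Ee^{-\imath}\le1$, we have $\mathbb E[\imath\,\mathbf 1\{\imath\le b\}]\ge-p$. Hence $R\ge p(b-1)$.

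Define $\chi(x,y)\in[0,1]$ to be $0$ where $w\le e^a$, to be $1$ where $w>e^b$, and to be constant in between. Choose the constant so that $\mathbb E\chi(X,Y)=\delta$. Put $u=(1-\chi)w\le e^b$. As $u\ln u\le(1-\chi)w\ln w$,
$$\mathbb E_{P_X\otimes P_Y}[u\ln u]\le R-a\delta.$$

Draw a codebook of $n=\lceil e^{b+2a}\rceil$ independent samples $Y_k\sim P_Y$, and put $U(x)=\frac1n\sum_ku(x,Y_k)$. For each $x$, its mean is at most $1$ and its variance is at most $e^b/n\le e^{-2a}$. Its mean over both $X$ and the codebook is $1-\delta$. Therefore
$$\mathbb E(U-1)_+\le e^{-a},\qquad\mathbb E(1-U)_+\le\delta+e^{-a}.$$

Let $\zeta=1/\max\{1,U(x)\}$. Given $x$, choose index $k$ with probability $\zeta u(x,Y_k)/n$ and output $Y_k$. With the remaining probability $(1-U(x))_+$, choose index $0$ and output $0$. Since $\zeta u\le w$ and $\|X\|\le1$, the distortion averaged over codebooks is at most $D+\delta+e^{-a}$.

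For the information, use the reference law that gives mass $e^{-a/2}$ to index $0$ and is uniform on the other indices. We have
$$\zeta u\ln(\zeta u)\le\zeta u\ln u\le u\ln u+(1-\zeta),\qquad1-\zeta\le(U-1)_+,$$
and $-\ln(1-e^{-a/2})\le2e^{-a/2}$. The divergence of the index law from the reference is thus at most
$$\frac1n\sum_k(u\ln u)(x,Y_k)+(U-1)_++2e^{-a/2}+\frac a2(1-U)_+.$$
Since $(1+a/2)e^{-a}\le e^{-a/2}$, its mean is at most $R-a\delta/2+3e^{-a/2}$. This bounds the mutual information averaged over codebooks.

There are finitely many codebooks. By Carathéodory's theorem, the average pair of information and distortion is a convex combination of the pairs of three of them. Mix these three channels. Mutual information is convex in the channel, so both bounds persist. The output has at most $3n+1\le e^{b+3a}-1$ values. ∎

**Lemma 3 (Projecting the codewords).** *Let $\|X\|\le1$. Let $Y'$ have at most $K-1$ values, $I(X;Y')\le I$ and distortion $D'$. Put $\Lambda=L\sqrt R$. If $R'=R(1-5K^{2/l}/\Lambda)>0$, then*
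$$D_{L,l}(R)\le D'+(I-R')_+/R'.$$

*Proof.* Replace $Y'$ by $\mathbb E[X|Y']$. If $I>R'$, also replace it by $\mu$, independently with probability $1-R'/I$. The result $Y$ is centroidal, has information at most $R'$, and has distortion at most $D'+(I-R')_+/R'$. Its values and $\mu$ form a set of at most $K$ points.

Let $B$ be an $l\times m$ matrix with independent $\mathcal N(0,1/l)$ entries, and put $\varepsilon=e^{-1/2}K^{-2/l}$. For $v\ne0$, the chi-square Chernoff bound gives
$$\mathbb P(\|Bv\|\le\varepsilon\|v\|)\le(\sqrt e\,\varepsilon)^l=K^{-2}.$$
With probability greater than $1/2$, the map $A=B/\varepsilon$ therefore decreases no distance in our set. By Markov's inequality, $\mathbb E_X\|B(X-\mu)\|^2\le2$ with probability at least $1/2$. Fix $B$ with both properties.

Proposition 1 applies with $s=3K^{2/l}\ge\sqrt2/\varepsilon$ and $\alpha=p=1$. It preserves the distortion, and the square root of its rate is at most
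$$\sqrt{R'}+\frac{3K^{2/l}}{\sqrt2L}\le\sqrt R-\frac{5K^{2/l}}{2L}+\frac{3K^{2/l}}{\sqrt2L}\le\sqrt R.\qquad∎$$
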